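# Store, Then Amplify: The Asymptotically Optimal Annealing Schedule for Two-Stage Learning in Linear Attention with Trainable Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers often acquire elementary knowledge before specialized knowledge, and analyses of this effect anneal the learning rate between the two stages. We determine what annealing contributes, and how best to anneal, in a nonconvex model whose output is linear in the attention weights and is multiplied by $D-1\ge1$ trainable scalar gains. The labels have an elementary part and a specialized part whose kernel eigenvalues are separated by a factor of order $\kappa\to\infty$. Training is full-batch gradient descent on the square loss, from zero attention weights and unit gains, with tiny Gaussian noise and a learning-rate cap $\bar\eta$ between $\kappa^{-1/10}$ and an inverse polylogarithm. Among all deterministic non-increasing schedules, the least number of steps needed to leave the elementary plateau is of order $(\kappa/\sqrt{\bar\eta})^{\theta}$, where $\theta=2D/(3D-1)$, and we find the leading constant. Every asymptotically optimal schedule holds the peak rate for a fraction $\theta$ of training and then follows one explicit decay curve. With a single trainable value weight, $\theta=4/5$. Constant rates need $\Omega(\kappa)$ steps, even with weight averaging, and so do runs that keep a fixed margin below the edge of stability.

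**Index Terms.** Two-stage learning, learning-rate annealing, edge of stability, acceleration by depth, optimal schedules.

## I. Introduction

A transformer can produce well-formed answers long before it produces correct ones. Gong, Li, Liu and Teng [1] document this for GPT-2. They model it with tokens that have an easy *elementary* component $\mathcal P$ and a faint *specialized* component $\mathcal Q$. Their one-layer transformer has a frozen value matrix and is trained first at a large learning rate and then at a much smaller one. In their account the features create the stages, and annealing makes the stages easier to observe. This leaves the role of the schedule open.

> **The key question:** What does annealing contribute to the learning of specialized knowledge, and which annealing schedule is best?

We answer both parts in a model where the value weight is trained. The prediction is linear in the attention weights and is multiplied by $D-1$ scalar gains. This form includes linear attention. On long prompts for Gaussian in-context regression, it also includes normalized ReLU attention and softmax attention.

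We use the square loss and full-batch gradient descent with tiny noise. The labels occupy two spectral scales whose ratio $\kappa$ tends to infinity. Schedules are deterministic, non-increasing, and capped at a rate $\bar\eta$ in the range given by Assumption 2. The number of steps needed to descend a fixed amount below the elementary plateau is as follows.

| Training method | Steps |
|---|---|
| Best non-increasing schedule | $(1+o(1))T^\star$, where $T^\star\asymp(\kappa/\sqrt{\bar\eta})^{2D/(3D-1)}$ is explicit |
| Any constant rate, with or without weight averaging | $\Omega(\kappa)$ |
| Any run with a fixed margin below the edge of stability | $\Omega(\kappa)$ |

If the specialized labels have a single kernel eigenvalue, the descent can be any fixed fraction, less than one, of the specialized loss. For a general spectrum, it can be any such fraction of what one exact line search would remove.

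The speed-up has a simple mechanism. A large rate drives training to the edge of stability, where the gain cannot grow. The attention weights keep collecting the specialized signal, but the gain is too small for that signal to affect the loss (Theorem 1). Annealing raises the ceiling on the gain, which then amplifies the stored signal (Theorem 2). No admissible schedule does better, and the optimal schedule is asymptotically unique (Theorem 3). Both the instability and the annealing are needed (Theorem 4). In the attention example, the specialized block dominates the trace before the specialized loss begins to fall (Corollary 1).

*Organization of the Paper.* Section II reviews earlier work and Section III defines the setting. Section IV states the results and Section V concludes. The appendices contain the notation and complete proofs.

## II. Related Work

*Staged Feature Learning.* Li, Wei and Ma [2], on whom [1] builds, show that the learning rate affects which pattern is learned first and hence generalization. Related effects appear in [3], [4]. Small initialization produces stages through saddles [5]. It also produces *silent alignment* [6], in which weights find their direction before the loss moves. Our first stage resembles silent alignment, but it is instability that keeps the output small. We use no theorem from [1], whose loss and parameterization differ from ours.

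*Learning-Rate Schedules.* Holding the rate and then decaying it works well in practice [7], and [8] explains this through a river-valley landscape. Bordelon and Mori [9] and Li et al. [10] optimize schedules for stochastic gradient descent on models that are linear in their parameters. There the decay controls gradient noise. Ozgul et al. [11] prove an exponential benefit of decay for stochastic global optimization of a class of nonconvex functions. Our noise is negligible except as a seed for instability, and the benefit comes from the interaction between layers.

*Edge of Stability.* The phenomenon was described in [12] and explained by self-stabilization in [13]. Central flows model it [14], [15]. With fixed features, our model is the one-neuron-per-layer network of Yoo, Song and Yun [16]. They bound the sharpness of its minimizers and observe that its unstable dynamics depend on numerical precision. The closest trajectory analysis is by Liu, Zhang, Du and Zhao [17]. For a three-parameter case with clipping and a constant rate, they prove a decay rate of order $1/\kappa$ per step, independent of the learning rate. We show that annealing breaks this barrier and determine by how much.

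*Acceleration.* Arora, Cohen and Hazan [18] proposed that depth can accelerate gradient descent. Acceleration is also known for non-monotone schedules on convex problems [19] and for large constant steps in logistic regression [20]. We know of no earlier sharp, depth-dependent iteration complexity for non-increasing schedules.

## III. Problem Setup

*Notations.* Predictions and labels are functions of the prompt. Their inner product is that of $L^2$ under the empirical or the population distribution. The quantities $D\ge2$, $\mu\in(0,1/2]$ and $\rho\in(0,1)$ are fixed, and positive constants $c,C$ depend only on them. Asymptotic notation refers to $\kappa\to\infty$. It is uniform over the data, the schedule and time, but may depend on fixed tolerances $\varepsilon,\delta$.

### A. Disentangled Feature Structure

A linear map $\Phi$ sends attention weights $w\in\mathbb R^n$ to the function $\Phi w$. Let $K=\Phi\Phi^\top$ and let $y$ be the label. We normalize $\|K\|=\|y\|=1$.

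**Assumption 1.** The label is $y=y_P+y_Q$, where $y_P$ is a combination of eigenvectors of $K$ with eigenvalues in $[\mu,1]$. The part $y_Q$ is a combination of eigenvectors with eigenvalues in $[0,1/(\mu\kappa)]$, and

$$
\kappa=\frac{\langle y_Q,Ky_Q\rangle}{\|Ky_Q\|^2},\qquad 
\chi:=\frac{\langle y_Q,Ky_Q\rangle^2}{\|Ky_Q\|^2}\ge\mu .
$$

The rest of the spectrum is arbitrary. Put $u=\kappa Ky_Q$, so that $\langle y_Q,u\rangle=\|u\|^2=\chi$. If $y_Q$ is an eigenvector, then its eigenvalue is $1/\kappa$, $u=y_Q$, and $\chi=\|y_Q\|^2$.

A superscript $P$ denotes projection onto the eigenvalues at least $\mu$. A superscript $Q$ denotes the complementary projection.

### B. One-Layer Transformer Architecture

With $k=D-1$, the model and its loss are

$$
f=a^{(1)}\cdots a^{(k)}\,\Phi w,\qquad L=\tfrac12\|f-y\|^2=L^P+L^Q, \tag{1}
$$

where $L^P=\frac12\|f^P-y_P\|^2$ and $L^Q=\frac12\|f^Q-y_Q\|^2$. For $D=2$ this includes the usual linear attention model with a trainable value weight [21]. A linearized network with output gains also has the form (1). Assumption 1 is then a hypothesis on its tangent kernel.

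*Example 1 (in-context regression).* Tokens are independent $\mathcal N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(I_d,\sigma^2I_d)$. Each prompt draws $\omega\sim\mathcal N(0,\Sigma^{-1}/(2d))$ and labels a token $x$ by $\omega^\top x$. For a query $x$, the scores are $s_j=\sqrt{2d}\,x_j^\top Ux$, and the whole matrix $U$ is trained. As the prompt length $J$ tends to infinity, the three heads

$$
\frac1J\sum_jy_js_j,\qquad \frac2J\sum_jy_j\,\mathrm{ReLU}(s_j),\qquad \frac{\sum_jy_je^{s_j}}{\sum_je^{s_j}}
$$

all converge to $\sqrt{2d}\,\omega^\top\Sigma Ux$. For ReLU this follows from sign symmetry, and for softmax from Gaussian tilting (see also [22]). In orthonormal coordinates the limit is $\Phi U=\Sigma^{1/2}U\Sigma^{1/2}$, and $y=I_{2d}/\sqrt{2d}$. Assumption 1 holds with $\kappa=\sigma^{-4}$ and $\chi=\mu=1/2$.

*Example 2 (a nonlinear component).* The component $\mathcal Q$ of [1] is $z+s\zeta$ with $z\perp\zeta$. The label is $1$ for $s=0$ and $-1$ for $s=\pm1$, and these values of $s$ have probabilities $\frac12,\frac14,\frac14$. Take fixed features whose kernel is proportional to $e^{\langle x,x'\rangle}$, and put $\sigma=\|\zeta\|$. On even functions of $s$, the kernel is proportional to $1+(\cosh\sigma^2-1)s^2s'^2$. Assumption 1 holds as $\sigma\to0$, with $\kappa\sim8\sigma^{-4}$ and $\chi\to1$.

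### C. Training Procedure

We start from $w_0=0$ and unit gains. All parameters take simultaneous gradient steps with rate $\eta_t$. As in [1], the attention gradient is perturbed by independent noise $\xi_t\sim\mathcal N(0,\tau^2I_n)$. The gains remain equal to a common value $a_t$. Write

$$
b_t=a_t^k,\quad g_t=\Phi w_t,\quad f_t=b_tg_t,\quad r_t=f_t-y,\quad \psi_t=-\langle r_t,f_t\rangle .
$$

The updates are

$$
g_{t+1}=g_t-\eta_tb_tKr_t-\eta_t\Phi\xi_t,\qquad a_{t+1}=a_t+\eta_t\psi_t/a_t. \tag{2}
$$

The Hessian in $w$ has top eigenvalue $b_t^2$. We set $\beta_t=\eta_tb_t^2$, so the edge of stability is $\beta_t=2$.

The elementary plateau has height $\frac12\|y_Q\|^2$. We measure the time needed to leave it by

$$
T_\rho=\min\Big\{t:\ L_t\le\tfrac12\|y_Q\|^2-\chi\big(\rho-\tfrac12\rho^2\big)\Big\}.
$$

When $y_Q$ is an eigenvector, the target is $(1-\rho)^2$ times the plateau height.

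## IV. Two-Stage Optimization Under Annealing

**Assumption 2.** With $\ell=\log(1/\tau)$, we have $0<\tau\le(n\kappa)^{-10}$ and $\kappa^{-1/10}\le\bar\eta\le\ell^{-10}$. The schedule is deterministic and satisfies $\bar\eta\ge\eta_0\ge\eta_1\ge\cdots>0$.

If $n$ is polynomial in $\kappa$, one may take $\bar\eta=1/\mathrm{polylog}(\kappa)$. The exponents in Assumption 2 are not optimized.

Define

$$
p=\frac{2D}{D-1},\qquad \theta=\frac{p}{p+1}=\frac{2D}{3D-1},\qquad v=\frac{\sqrt{2\bar\eta}}{\kappa},\qquad \Lambda(m)=\frac1{2k\chi}\int_0^m\frac{s^{2/k}}{1-s}\,ds .
$$

We will see that storing a signal of size $h$ takes $h/v$ steps, and that amplifying it takes $\Lambda(\rho)h^{-p}$ steps. Accordingly, let

$$
T^\star=\min_{h>0}\Big\{\frac hv+\frac{\Lambda(\rho)}{h^{p}}\Big\}
=\frac{(p\Lambda(\rho))^{1-\theta}}{\theta}\Big(\frac{\kappa}{\sqrt{2\bar\eta}}\Big)^{\theta}. \tag{3}
$$

The minimizer is $H=(p\Lambda(\rho)v)^{1-\theta}$. It satisfies $H/v=\theta T^\star$ and $\Lambda(\rho)H^{-p}=(1-\theta)T^\star$.

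Fix $0<\varepsilon<(1-\rho)/2$. The schedule $S_\varepsilon$ has two stages.

- **Elementary stage.** Use $\eta_t=\bar\eta$ for $t\le T_1=\lceil\theta T^\star\rceil$.
- **Specialized stage.** Define $\hat m_t$ by $\Lambda(\hat m_t)=(1-\varepsilon)H^p(t-T_1)$. Use $\eta_t=\min\{\bar\eta,\,2H^2/\hat m_t^2\}$ up to the first time $T_2$ with $\hat m_{T_2}\ge\rho+\varepsilon$. Afterwards use $\eta_{T_2}/2$.

For each schedule and all large $\kappa$, the conclusions below hold on one event of probability at least $1-1/\kappa$.

### A. Elementary Stage

**Theorem 1.** *Under Assumptions 1 and 2, let $\eta_t=\bar\eta$ for $t\le T_1$.*

**(a.1)** *We have $\beta_t=2+o(1)$ for $\kappa^{0.62}\le t\le T_1$, and $\|g^Q_{T_1}-Hu\|=o(H)$.*

**(a.2)** *The mean of $L^P_t$ over $t<T_1$ is $o(1)$, while $L^Q_t=\frac12\|y_Q\|^2+o(1)$ for every $t\le T_1$.*

*Messages Behind Theorem 1.* The loss suggests that only elementary knowledge is being learned. Meanwhile the attention weights store the specialized direction $u$ at the largest speed that the cap $\bar\eta$ allows.

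*Proof Sketch.* While training is stable, the layers stay balanced, so the specialized signal forces the gain up to the edge. Oscillations of the elementary residual then hold the gain there.

### B. Specialized Stage

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

**(b.1)** *Under $S_\varepsilon$, for $T_1\le t\le T_2$,*

$$
\|g^Q_t-Hu\|=o(H),\qquad \|f^Q_t-\hat m_tu\|=o(1).
$$

**(b.2)** *Under $S_\varepsilon$, the mean of $L^P_t$ over $T_1\le t<T_2$ is at most $C\varepsilon$, and*

$$
T_\rho\le(1+C\varepsilon)T^\star .
$$

**(b.3)** *If $D=2$, a single drop from $\bar\eta$ to $H^2$ after step $T_1$ gives $T_\rho\le CT^\star$.*

*Messages Behind Theorem 2.* To leading order, the stored signal does not change while the specialized loss falls. The improvement comes from the gain. Elementary knowledge is retained on time average. For $D=2$, a two-rate schedule of the kind used in [1] attains the optimal order.

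*Proof Sketch.* Below the edge, an identity for $a_t^{D+1}$ determines the speed of the gain. The schedule raises the edge slightly more slowly than the gain can follow.

### C. Optimality of the Schedule

**Theorem 3.** *Under Assumptions 1 and 2, every schedule satisfies the following.*

**(c.1)** $T_\rho\ge(1-o(1))T^\star$.

**(c.2)** *If $T_\rho\le(1+o(1))T^\star$, then for each fixed $s\in(0,1)\setminus\{\theta\}$,*

$$
\eta_{\lfloor sT^\star\rfloor}=(1+o(1))\times
\begin{cases}
\bar\eta,& s<\theta,\\[2pt]
2H^2\Big/\Big[\Lambda^{-1}\Big(\dfrac{s-\theta}{1-\theta}\,\Lambda(\rho)\Big)\Big]^2,& s>\theta .
\end{cases}
$$

*Messages Behind Theorem 3.* Since $\varepsilon$ is arbitrary, Theorems 2 and 3 identify the optimal time with its leading constant. The optimal share of training spent annealing is $(D-1)/(3D-1)$, whatever the admissible data and the value of $\rho$. This share is $1/5$ for $D=2$ and tends to $1/3$ with depth. The decay starts as the power $-2(D-1)/(D+1)$ of the time elapsed since the drop.

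*Proof Sketch.* The signal is stored at a useful speed only when the rate is comparable to $\bar\eta$. It can affect the loss only when the rate is polynomially smaller. The two times in (3) must therefore be spent separately.

**Theorem 4.** *Under Assumptions 1 and 2, the following hold.*

**(d.1)** *If the rate is constant, neither the first $c\kappa$ iterates nor any convex combination of their parameters reaches the loss that defines $T_\rho$.*

**(d.2)** *Fix $\delta\in(0,1]$. If $\beta_t\le2-\delta$ for all $t<T_\rho$, then $T_\rho\ge c\kappa$.*

*Messages Behind Theorem 4.* Averaging cannot replace annealing in this model, because it does not raise the gain. Annealing without a visit to the edge also fails, because the layers stay balanced.

### D. Extensions to Spectral Characteristics of Attention Weights

**Corollary 1.** *In Example 1, let $W$ and $V$ be the elementary and specialized diagonal blocks of $U$. Under Assumption 2 and the schedule $S_\varepsilon$:*

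**(a)** $\mathrm{Tr}(V_{T_1})>0$ *and* $|\mathrm{Tr}(W_{T_1})|=o(\mathrm{Tr}(V_{T_1}))$.

**(b)** $\|V_t-V_{T_1}\|_F=o(\|V_{T_1}\|_F)$ *for* $T_1\le t\le T_2$.

*Messages Behind Corollary 1.* As in [1], the specialized block has the larger trace. Here it takes the lead while the loss is still on the elementary plateau.

## V. Conclusion

In this model, annealing changes the exponent of the training time by letting a trainable gain amplify a signal stored at the edge of stability. The optimal non-increasing schedule can be determined exactly to leading order.

The results are asymptotic and require a gap between the two label scales. They do not cover cross-entropy, minibatch noise, momentum, non-monotone schedules, or attention that is nonlinear in its weights. The share $1/5$ is close to cooldown lengths used in practice [7], but our decay is much steeper, and we do not claim to explain that practice.

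## Appendix A. Table of Notations

| Notation | Description |
|---|---|
| $\bar b=\sqrt{2/\bar\eta}$ | Gain at the edge for the peak rate |
| $h_t=\kappa^{-1}\sum_{i<t}\eta_ib_i$ | Size of the stored signal |
| $m_t=b_th_t$ | Size of the expressed signal |
| $\gamma_t=b_{t+1}/b_t-1$ | Relative change of the gain |
| $A_t=a_t^{k+2}/(k+2)=b_t^{p-1}/(k+2)$ | Gain potential |
| $\psi^Q_t=-\langle r^Q_t,f^Q_t\rangle$ | Specialized part of $\psi_t$ |
| $\nu=\sqrt\tau\le\kappa^{-5}$ | Noise bound |
| $M\asymp\ell$ | Residual bound from Lemma 1 |

Assumption 2 gives

$$
\ell\le\kappa^{0.01},\quad \ell^5\le\bar b\le2\kappa^{0.05},\quad c\kappa^{-0.35}\le H\le C\kappa^{-0.2},\quad c\kappa^{2/3}\le T^\star\le C\kappa^{0.84}. \tag{4}
$$

## Appendix B. Proofs for Theorems and Corollary

### A. Self-Stabilization

From (2) and $\|y\|=1$,

$$
r_{t+1}=(1+\gamma_t)(I-\beta_tK)r_t+\gamma_ty-\eta_tb_{t+1}\Phi\xi_t, \tag{5}
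$$

$$
\psi_t\le\|r_t\|-\|r_t\|^2\le\min\{\tfrac14,\ \tfrac12(1-\|r_t\|^2)\}. \tag{6}
$$

Put $\phi_t=\eta_t^{(k+1)/(2k)}$, so that $\eta_t\le\phi_t\le\sqrt{\eta_t}$. When $a_t>0$ and $1\le\beta_t\le3$, we have $\eta_ta_t^{k-1}\asymp\phi_t$ and $\eta_t/a_t^2\asymp\phi_t^2$.

The next lemma establishes the mechanism of [13] for every admissible schedule. Its two-trajectory argument adapts the saddle-escape coupling of Jin et al. [23].

**Lemma 1.** *There are constants $C_1,C_2$ such that, with $M=C_2\ell$, the following holds with probability at least $1-1/\kappa$. For all $t\le\kappa$ we have $\|\xi_t\|\le\nu$. Moreover, if $a_i\ge1/2$ for all $i<t$, then*

$$
\beta_t\le2+C_1\ell\phi_t,\qquad \|r_t\|\le M .
$$

*Proof.* By Markov's inequality, the noise bound fails with probability at most $(\kappa+1)n\tau$. Assume that it holds, and let $t$ be the first time at which one of the other bounds fails. For $i<t$ we have $\beta_i\le3$ and $|\gamma_i|\le C\bar\eta M^2=o(1)$.

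*Case 1: the bound on $\beta_t$ fails.* Put $\eta=\eta_t$, $\phi=\phi_t$, $N=\lfloor c_1/\phi\rfloor$ and $s=t-N$, where $c_1$ is a small constant. We claim that

$$
\eta_i\le2\eta,\qquad \eta b_i^2\ge2+\tfrac12C_1\ell\phi\qquad(s\le i\le t). \tag{7}
$$

Argue backwards from $t$. If (7) holds after time $i$, then $\eta b_i^2\ge1.9$, so $\eta_i\le3/b_i^2\le2\eta$. By (6), $\gamma_j\le C\phi^2$ for $i\le j<t$. Hence $\eta b_i^2\ge\beta_t(1-C\phi)$, which proves the claim. Since $\eta b_0^2<1$, it also follows that $s\ge1$.

The threshold $(2+C_1\ell\phi_i)/\eta_i$ for $b_i^2$ is nondecreasing in $i$. Therefore

$$
0<a_t-a_s=\sum_{s\le i<t}\eta_i\psi_i/a_i .
$$

The weights $\eta_i/a_i$ differ by a factor of at most $3$, so (6) and (7) give

$$
a_i>0,\quad 2+\tfrac12C_1\ell\phi\le\beta_i\le3\quad(s\le i<t),\qquad \sum_{s\le i<t}\|r_i\|^2\le3N. \tag{8}
$$

Also $a_t\le\kappa$ by (2) and (6), so $\eta\ge\kappa^{-2k}$. It suffices to show that (8) has probability at most $\tau$ for each fixed $t$ with $s\ge1$, $\eta_s\le2\eta$ and $\eta\ge\kappa^{-2k}$.

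Let $e$ be a unit vector with $Ke=e$. Condition on all the noise except $x=\langle\xi_{s-1},\Phi^\top e\rangle\sim\mathcal N(0,\tau^2)$. Suppose that two values $x,x'$ both produce (8), and mark the second trajectory by primes. The difference $\Delta_i=(g_i-g_i',\,a_i-a_i')$ starts at $\Delta_s=-\eta_{s-1}(x-x')(e,0)$.

Put $\varrho_i=1+\|r_i\|+\|r_i'\|$. We have

$$
g_{i+1}-g'_{i+1}=(I-\beta_iK)(g_i-g_i')-\eta_i(b_i-b_i')K\big((b_i+b_i')g_i'-y\big),
$$

and the last term has norm at most $C\phi\varrho_i|a_i-a_i'|$. Moreover,

$$
|\psi_i-\psi_i'|\le C\varrho_i\big(b_i\|g_i-g_i'\|+\varrho_i|a_i-a_i'|/a_i\big),
$$

so $\eta_i|\psi_i/a_i-\psi_i'/a_i'|\le C\phi\varrho_i^2\|\Delta_i\|$. Thus $\Delta_{i+1}=(B_i+R_i)\Delta_i$, where $B_i=\mathrm{diag}(I-\beta_iK,1)$ and

$$
\sum_i\|R_i\|\le C\phi\sum_i\varrho_i^2\le Cc_1\le\log\tfrac32 .
$$

Each $B_i$ has norm $\beta_i-1\ge1$, attained at the common eigenvector $(e,0)$. Expanding the product gives $\|\prod(B_i+R_i)-\prod B_i\|\le\frac12\prod\|B_i\|$. Hence

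$$
\|\Delta_{t-1}\|\ge\tfrac12e^{c_1C_1\ell/4}\kappa^{-2k}|x-x'| .
$$

On the other hand, (8) gives $a_i\le C\kappa$ and $\|g_i\|\le C\sqrt{N\eta}\le C$ on both trajectories. For large $C_1$ it follows that $|x-x'|\le\tau^2$. A set of this diameter has probability at most $\tau$ under $\mathcal N(0,\tau^2)$. Case 1 therefore has total probability at most $\kappa\tau$.

*Case 2: $\|r_t\|>M$.* Let $s$ be the least index such that $\|r_i\|\ge2$ on $[s,t]$. By (5), $\|r_s\|\le3$. For $s\le i<t$ we have $\psi_i\le-\|r_i\|^2/2$. Thus $-1<\gamma_i<0$, and both $b_i$ and $\beta_i$ decrease. Equation (5) gives $\|r_{i+1}\|\le\max\{1,\beta_i-1\}\|r_i\|+\nu$, so

$$
\|r_{i+1}\|^2\le\|r_i\|^2+3(\beta_i-2)_+\|r_i\|^2+CM\nu .
$$

If $\beta_i>2$, then $\eta_i>2/b_s^2\ge\frac23\eta_s$, and so $\beta_i-\beta_{i+1}\ge c\phi_s^2\|r_i\|^2$. Sum this over all such steps but the last, and use $\beta_s-2\le C_1\ell\phi_s$. This gives

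$$
\sum_{s\le i<t:\ \beta_i>2}\|r_i\|^2\le CC_1\ell/\phi_s+M^2 .
$$

Consequently $\|r_t\|^2\le10+CC_1^2\ell^2+o(M^2)\le M^2$ for large $C_2$, a contradiction. ∎

From now on we work on the event of Lemma 1. Let $c_0$ be a small constant. Let $t_*$ be the first time with $a_t<1/2$, or $\lfloor c_0\kappa\rfloor$ if that is earlier. Lemmas 2–4 concern times up to $t_*$. At these times

$$
\beta_t\le2+o(1),\qquad |\gamma_t|\le C\bar\eta M^2,\qquad 0<h_{t+1}-h_t\le(1+o(1))\,v\sqrt{\eta_t/\bar\eta}. \tag{9}
$$

Since $m_{t+1}=(1+\gamma_t)(m_t+\beta_t/\kappa)$, a bounded $m_t$ changes by $o(1)$ in $O(\ell)$ steps.

### B. Lemmas on the Stored Signal and the Gain

**Lemma 2.** *We have $\|g_t^Q-h_tu\|\le C(t/\kappa)h_t$. Consequently, up to errors $O((t/\kappa)m_t(1+m_t))$,*

$$
\psi_t^Q=\chi m_t(1-m_t),\qquad L^Q_t=\tfrac12\|y_Q\|^2-\chi\big(m_t-\tfrac12m_t^2\big). \tag{10}
$$

*Proof.* The error $q_t=g_t^Q-h_tu$ satisfies

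$$
q_{t+1}=(I-\beta_tK)q_t-\beta_th_tKu-\eta_t(\Phi\xi_t)^Q .
$$

On the $Q$-space, $\|I-\beta_tK\|\le1$. Also $\|Ku\|\le1/(\mu\kappa)$, the sequence $h_t$ increases, and $\sum_{i<t}\eta_i\le2^k\kappa h_t$. Summing proves the bound. Expanding $f^Q_t=m_tu+b_tq_t$ gives (10). ∎

Fix $c_0\le1/4$ so that $\|q_t\|\le\mu h_t/8$. Then $\langle g_t,y_Q\rangle\ge\chi h_t/2$ and $\psi^Q_t\le\|f_t^Q\|\le2m_t$. In addition, $\psi^Q_t\ge0$ whenever $m_t\le1/2$.

**Lemma 3.** *Let $\Gamma_t=\langle g_t^P,K^{-1}y_P\rangle$, with the inverse taken on the $P$-space. Then $|\Gamma_t|\le CM$ and*

$$
(A_{t+1}-\Gamma_{t+1})-(A_t-\Gamma_t)=\eta_tb_t\big[(1+o(1))\psi_t^Q-(1+o(1))\|r_t^P\|^2\big]+O(\nu). \tag{11}
$$

*In particular,*

$$
A_t\le C(M+th_t). \tag{12}
$$

*Proof.* The bound on $\Gamma_t$ follows from $\|g_t\|\le(M+1)/b_t$. By (2),

$$
\Gamma_{t+1}-\Gamma_t=-\eta_tb_t\langle r_t^P,y_P\rangle+O(\nu).
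$$

By Taylor's theorem, $A_{t+1}-A_t=\eta_tb_t\psi_t+O(\eta_t^2b_t\psi_t^2)$. Finally,

$$
\psi_t=\psi_t^Q-\|r_t^P\|^2-\langle r_t^P,y_P\rangle,\qquad \psi_t^2\le CM^2\big(\|r_t^P\|^2+|\psi_t^Q|\big).
$$

Since $\bar\eta M^2=o(1)$, this proves (11). For (12), sum (11) and use $\eta_ib_i\psi^Q_i\le2\beta_ih_i$. ∎

Call $[s,t]$ *$\delta$-stable* if $\beta_i\le2-\delta$ for $s\le i<t$. Part (ii) of the next lemma is a discrete form of the balancing law of [18], [24].

**Lemma 4.** *Fix $\delta\in(0,1]$ and let $[s,t]$ be $\delta$-stable.*

*(i) We have $\sum_{s\le i<t}\eta_ib_i\|r_i^P\|^2\le CM^2/\delta$. If also $m_i\le1/2$ throughout, then $A_t\ge A_s-CM^2/\delta$.*

*(ii) If $s=0$, then $a_t^2\ge\frac34+c\kappa h_t^2$.*

*(iii) If $c\le\beta_i\le3/2$ throughout and $t-s\ge\ell-1$, then $L^P_t=o(1)$.*

*Proof.* Drop the step index and put $\tilde r=(I-\beta K)r$ and $\tilde f=y+\tilde r$. Then $\|\tilde r\|^2\le\|r\|^2-\delta\beta\langle r,Kr\rangle$. The next residual is $\tilde r+\gamma\tilde f+O(\nu)$, where $\gamma=\alpha\psi$ with $0<\alpha\le C\bar\eta$.

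Since $|\langle\tilde r,\tilde f\rangle+\psi|\le CM\beta\|Kr\|$,

$$
\begin{aligned}
\|\tilde r+\gamma\tilde f\|^2-\|\tilde r\|^2
&\le-2\alpha\psi^2+CM\alpha|\psi|\beta\|Kr\|+CM^2\alpha^2\psi^2\\
&\le CM^2\alpha\beta^2\|Kr\|^2\le\tfrac\delta2\beta\langle r,Kr\rangle .
\end{aligned}
$$

Summing over the interval gives

$$
\sum_{s\le i<t}\beta_i\langle r_i,Kr_i\rangle\le\tfrac2\delta\big(\|r_s\|^2+1\big). \tag{13}
$$

Part (i) follows from $\eta b\|r^P\|^2\le C\beta\langle r,Kr\rangle$ and (11).

For (ii), one step changes $a^2$ by at least $2\eta\psi$. It changes $\|w\|^2$ by $2\eta\psi+\eta\beta\langle r,Kr\rangle+O(\kappa\nu)$, where we used the crude bound $\|w\|\le\kappa$. By (13),

$$
a_t^2\ge1+\|w_t\|^2-4\bar\eta/\delta-o(1).
$$

Also $\|w_t\|\ge\langle g_t,y_Q\rangle/\|\Phi^\top y_Q\|\ge c\sqrt\kappa\,h_t$, because $\|\Phi^\top y_Q\|^2=\chi/\kappa$.

For (iii), equation (5) gives $\|r^P_{i+1}\|\le(1-c)\|r^P_i\|+C\bar\eta M^3$. Iterating proves the claim. ∎

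*The gains stay above $1/2$.* Suppose that $a_{t_*}<1/2$. Let $s$ be the least index with $b_i\le\bar\eta^{-1/2}$ on $[s,t_*]$. This interval is $1$-stable, and (9) gives $m_i\le2i/\kappa\le1/2$ on it. If $s=0$, Lemma 4(ii) gives a contradiction. Otherwise $b_s\ge\frac12\bar\eta^{-1/2}$, and Lemma 4(i) gives $A_{t_*}\ge c\ell^5-CM^2>1$, again a contradiction.

All the preceding bounds therefore hold for $t\le c_0\kappa$. By (4), this range includes all times $O(T^\star)$.

**Lemma 5.** *Fix $\rho_1<1$. Let $s\le t=O(T^\star)$ and $h\asymp H$. Suppose that $h_i=(1+o(1))h$ and $m_i\le\rho_1+o(1)$ on $[s,t]$. Then*

$$
\Lambda(m_t)+E=(1+o(1))\Big[\Lambda(m_s)+\frac{h^p}2\sum_{s\le i<t}\beta_i\Big]+O(Mh^{p-1}), \tag{14}
$$

*where $E\asymp h^{p-1}\sum_{s\le i<t}\eta_ib_i\|r_i^P\|^2$ is nonnegative. On a $\delta$-stable interval, $E\le CM^2h^{p-1}/\delta$.*

*Proof.* Put

$$
Z_i=(k+2)h^{p-1}(A_i-\Gamma_i)=(b_ih)^{p-1}+O(Mh^{p-1}).
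$$

Let $F(z)=\Lambda(z^{1/(p-1)})$ for $0\le z<1$, extended linearly to $z<0$, so that

$$
F'(z)=\frac1{2(k+2)\chi\,\big(1-z_+^{1/(p-1)}\big)} .
$$

Both $F'$ and $m\Lambda'(m)/\Lambda(m)$ are bounded on the relevant range. Hence $F(Z_i)=(1+o(1))\Lambda(m_i)+O(Mh^{p-1})$.

Between $Z_i$ and $Z_{i+1}$, the derivative $F'$ equals $(1+o(1))/[2(k+2)\chi(1-m_i)]$. By (10),

$$
\eta_ib_i\psi_i^Q=(1+o(1))\chi\beta_ih(1-m_i).
$$

Apply the mean value theorem to $F(Z_{i+1})-F(Z_i)$, insert (11), and sum. This proves (14). The last claim is Lemma 4(i). ∎

### C. Proof of Theorem 1

We prove $\beta_t=2+o(1)$ for all $\kappa^{0.62}\le t=O(T^\star)$ such that the rate has equalled $\bar\eta$ up to time $t$. On such a period, (4) and (9) give $m_i\le C\bar bH=o(1)$.

Fix $\delta\in(0,1]$. While $[0,t]$ is $\delta$-stable, Lemma 4(ii) gives $C\bar b\ge b_t\ge c(1+\sqrt\kappa h_t)$. So $1+\sqrt\kappa h_t$ grows by a factor of at least $1+c\bar\eta/\sqrt\kappa$ per step. It follows that $\beta_t$ exceeds $2-\delta$ within $C\ell\sqrt\kappa/\bar\eta\le C\kappa^{0.61}$ steps.

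Every later maximal $\delta$-stable interval starts with $\beta\ge2-\delta-o(1)$. By Lemma 4(i), $A$ falls by at most $CM^2/\delta=o(\bar b^{p-1})$ during that interval. Thus $\beta_t\ge2-\delta-o(1)$ from then on. Since $\delta$ is arbitrary, $\beta_t=2+o(1)$.

Therefore $h_{T_1}=(1+o(1))vT_1=(1+o(1))H$. Lemma 2 gives (a.1) and the claim about $L^Q$.

Finally, sum (11) over $\kappa^{0.62}\le t<T_1$, where $\eta_tb_t\asymp1/\bar b$. Bound the earlier residuals by $M$. Then (4) gives

$$
\frac1{T_1}\sum_{t<T_1}L^P_t\le C\Big(\bar bH+\frac{\bar b^{p}+M^2\kappa^{0.62}}{T_1}\Big)=o(1).\qquad∎
$$

### D. Proof of Theorem 2

Since $\bar bH=o(1)$, the rate is $o(\bar\eta)$ for all but $o(T^\star)$ steps after $T_1$. By (9), $h_t=(1+o(1))H$ on $[T_1,T_2]$. The bound $\beta_t\le2+o(1)$ then gives

$$
m_t\le(1+o(1))\max\{\hat m_t,\bar bH\},
$$

so Lemma 5 applies with $h=H$.

Fix $0<\delta<\varepsilon/5$. We claim that $m_t\ge(1-2\delta)\hat m_t$ on $[T_1,T_2]$. While $\hat m_t\le\bar bH$, the rate is still $\bar\eta$, and the preceding proof gives $m_t=(1+o(1))\bar bH$.

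Suppose that the claim first fails at $t$. Let $s<t$ be the last time with $m_s\ge(1-\delta)\hat m_s$. Then $\hat m_i>\bar bH$ for $s<i\le t$. For $s<i<t$,

$$
\beta_i=(2+o(1))(m_i/\hat m_i)^2\in[2(1-\varepsilon),\,2-\delta].
$$

Apply Lemma 5 to the $\delta$-stable interval $[s+1,t]$. Its additive errors, and the term $H^p$ for the omitted step, are $o(\Lambda(\hat m_t))$. Indeed, $\Lambda(\hat m_t)\ge c(\bar bH)^{p-1}$ and $M^2=o(\bar b^{p-1})$. We obtain

$$
\begin{aligned}
\Lambda(m_t)&\ge(1-o(1))\big[\Lambda((1-\delta)\hat m_s)+\Lambda(\hat m_t)-\Lambda(\hat m_s)\big]\\
&\ge(1-o(1))\,\Lambda((1-\delta)\hat m_t).
\end{aligned}
$$

The second inequality holds because $\Lambda$ is increasing and convex, so $x\mapsto\Lambda(x)-\Lambda((1-\delta)x)$ is increasing. Convexity and $\Lambda(0)=0$ now give $m_t\ge(1-\delta-o(1))\hat m_t$, a contradiction.

Since $\delta$ is arbitrary, $m_t=(1+o(1))\max\{\hat m_t,\bar bH\}$ and $\beta_t=2+o(1)$ on $[T_1,T_2]$. Lemma 2 gives (b.1).

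For (b.2), apply (14) to $[T_1,T_2]$. It gives $E\le\varepsilon H^p(T_2-T_1)+o(1)$. Since $\eta_ib_i=\beta_ih_i/m_i\ge cH$, the mean of $L^P$ is at most $C\varepsilon$.

During the next $\lceil\ell\rceil$ steps, $\beta=1+o(1)$ and $m=\rho+\varepsilon+o(1)$. Lemma 4(iii) and (10) yield

$$
T_\rho\le T_2+\lceil\ell\rceil=\theta T^\star+\frac{\Lambda(\rho+\varepsilon)}{(1-\varepsilon)H^p}+O(\ell)\le(1+C\varepsilon)T^\star .
$$

For (b.3), we have $p=4$. Since $H^2=o(\bar\eta)$, again $h_t=(1+o(1))H$ for $T_1\le t=O(T^\star)$. Until $m_t$ exceeds $\rho_1=(1+\rho)/2$, we have $\beta_t=(1+o(1))m_t^2\le1$ for $t>T_1$.

Let $Y_t$ be the bracket in (14), with $s=T_1+1$. Since $Y_s\asymp(\bar bH)^3$ dominates the additive errors, $Y_t\asymp m_t^3$. Hence $Y_{t+1}-Y_t\asymp H^4Y_t^{2/3}=o(Y_t)$, and $Y_t^{1/3}$ grows by at least $cH^4$ per step. So $m_t$ reaches $\rho_1$ within $CH^{-4}\le CT^\star$ steps. In the last $\lceil\ell\rceil$ of these steps, $c\le\beta\le1$. Lemma 4(iii) and (10) finish the proof. ∎

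### E. Proof of Theorem 3

We may assume that $T_\rho\le2T^\star$. By (10), $m_{T_\rho}\ge\rho-o(1)$. Let $T\le T_\rho$ be the first time at which $m_t$ reaches this level, and put $h=h_T$. Then $m_T=\rho+o(1)$, and (9) gives $h\le CH$.

Inequality (12) gives $c\,h^{1-p}\le A_T\le C(M+T^\star h)$. Since $M=o(h^{1-p})$, it follows that $h^p\ge c/T^\star$. Thus $h\asymp H$.

Let $t_1$ be the first time with $\eta_t\le\bar\eta/\ell^2$. Up to time $\min\{t_1,T\}$ we have $b_t\le C\ell\bar b$, and so $m_t\le C\ell\bar bH=o(1)$. Hence $t_1<T$. By (9), $h_t=(1+o(1))h$ on $[t_1,T]$, and

$$
(1-o(1))\frac hv\le\sum_{t<t_1}\sqrt{\eta_t/\bar\eta}\le t_1. \tag{15}
$$

Lemma 5 on $[t_1,T]$, with $E\ge0$, gives

$$
(1-o(1))\frac{\Lambda(\rho)}{h^p}\le\frac12\sum_{t_1\le t<T}\beta_t\le(1+o(1))(T-t_1). \tag{16}
$$

Adding (15) and (16) and using (3) proves (c.1).

Now suppose that $T_\rho\le(1+o(1))T^\star$. With $x=h/H$, the expression minimized in (3) equals $T^\star[\theta x+(1-\theta)x^{-p}]$. Its unique minimum is at $x=1$. Therefore

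$$
h=(1+o(1))H,\qquad t_1=(\theta+o(1))T^\star,\qquad T=(1+o(1))T^\star,
$$

and all inequalities in (15) and (16) are asymptotic equalities.

Equality in (15) gives $\sum_{t<t_1}(1-\sqrt{\eta_t/\bar\eta})=o(T^\star)$. Monotonicity of the schedule then gives (c.2) for $s<\theta$.

Applying Lemma 5 to both $[t_1,t]$ and $[t,T]$ gives $\Lambda(m_t)=H^p(t-t_1)+o(1)$. Equality in (16) gives $\beta_t=2+o(1)$ at all but $o(T^\star)$ times in $[t_1,T]$. At those times,

$$
\eta_t=\beta_th_t^2/m_t^2=(2+o(1))H^2/m_t^2 .
$$

Monotonicity of the schedule and continuity of $\Lambda^{-1}$ extend the formula to every fixed $s\in(\theta,1)$. ∎

### F. Proof of Theorem 4

For (d.1), let $\eta$ be the constant rate and let $t\le c_0\kappa$. Every iterate up to time $t$ has

$$
0<a\le(3/\eta)^{1/(2k)},\qquad \|g^Q\|\le2h_t\le2t\sqrt{3\eta}/\kappa .
$$

Both bounds pass to convex combinations of the parameters. Every such combination therefore has $\|f^Q\|\le6t/\kappa$, and so its loss is at least $\frac12\|y_Q\|^2-6t/\kappa$. This exceeds the target when $t\le c\kappa$.

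For (d.2), put $T=T_\rho$. We may assume that $T/\kappa$ is below a small constant, so that (10) gives $m_T\ge\rho/2$. Lemma 4(ii) gives $h_T\le Ca_T/\sqrt\kappa$, and hence $a_T^{k+1}\ge c\sqrt\kappa$. By (12),

$$
a_T^{k+2}\le CM+CTa_T/\sqrt\kappa .
$$

The term $CM$ is negligible, so $T\ge c\sqrt\kappa\,a_T^{k+1}\ge c\kappa$. ∎

### G. Proof of Corollary 1

In the coordinates of Example 1, $g^P=W$, and the specialized diagonal block of $g$ is $\sigma^2V$. Theorem 2(b.1) gives

$$
\big\|\sigma^2V_t-HI_d/\sqrt{2d}\big\|_F=o(H)\qquad(T_1\le t\le T_2).
$$

This proves (b). It also gives $\mathrm{Tr}(V_{T_1})=(1+o(1))H\sqrt{\kappa d/2}$. Lemma 1 and Theorem 1 give $|\mathrm{Tr}(W_{T_1})|\le C\sqrt d\,M/\bar b$. Part (a) now follows from (4). ∎

## References

[1] Z. Gong, S. Li, Y. Liu and J. Teng, "Disentangling feature structure: A mathematically provable two-stage training dynamics in transformers," arXiv:2502.20681, 2025.

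[2] Y. Li, C. Wei and T. Ma, "Towards explaining the regularization effect of initial large learning rate in training neural networks," NeurIPS, 2019.

[3] P. Nakkiran, "Learning rate annealing can provably help generalization, even for convex problems," arXiv:2005.07360, 2020.

[4] M. Lu, B. Wu, X. Yang and D. Zou, "Benign oscillation of stochastic gradient descent with large learning rates," arXiv:2310.17074, 2023.

[5] Y. Zhang, A. Saxe and P. E. Latham, "Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures," arXiv:2512.20607, 2025.

[6] A. Atanasov, B. Bordelon and C. Pehlevan, "Neural networks as kernel learners: The silent alignment effect," ICLR, 2022.

[7] A. Hägele et al., "Scaling laws and compute-optimal training beyond fixed training durations," NeurIPS, 2024.

[8] K. Wen et al., "Understanding warmup-stable-decay learning rates: A river valley loss landscape perspective," arXiv:2410.05192, 2024.

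[9] B. Bordelon and F. Mori, "Theory of optimal learning rate schedules and scaling laws for a random feature model," arXiv:2602.04774, 2026.

[10] B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu, "Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay," arXiv:2602.06797, 2026.

[11] G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu and S. Chakrabarti, "Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions," arXiv:2611.12769, 2026.

[12] J. M. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar, "Gradient descent on neural networks typically occurs at the edge of stability," ICLR, 2021.

[13] A. Damian, E. Nichani and J. D. Lee, "Self-stabilization: The implicit bias of gradient descent at the edge of stability," ICLR, 2023.

[14] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee, "Understanding optimization in deep learning with central flows," ICLR, 2025.

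[15] R. Berthier, "The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow," arXiv:2609.01034, 2026.

[16] G. Yoo, M. Song and C. Yun, "Understanding sharpness dynamics in NN training with a minimalist example: The effects of dataset difficulty, depth, stochasticity, and more," ICML, 2025.

[17] L. Liu, Z. Zhang, S. Du and T. Zhao, "A minimalist example of edge-of-stability and progressive sharpening," arXiv:2503.02809, 2025.

[18] S. Arora, N. Cohen and E. Hazan, "On the optimization of deep networks: Implicit acceleration by overparameterization," ICML, 2018.

[19] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," Journal of the ACM, 2025.

[20] J. Wu, P. Marion and P. L. Bartlett, "Large stepsizes accelerate gradient descent for regularized logistic regression," 2025.

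[21] R. Zhang, S. Frei and P. L. Bartlett, "Trained transformers learn linear models in-context," JMLR, 2024.

[22] E. Boursier and C. Boyer, "Softmax as linear attention in the large-prompt regime: A measure-based perspective," 2025.

[23] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, "How to escape saddle points efficiently," ICML, 2017.

[24] S. S. Du, W. Hu and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," NeurIPS, 2018.
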